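# Estimating a Riemannian Metric from Noisy Intrinsic Distances at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a Riemannian metric can be learned from noisy similarity measures between points with known coordinates. For $N$ independent pairs on a $d$-dimensional manifold, the local regression of Qiu and Dai has a squared error bound of order $N^{-2/(d+4)}$. We prove that the minimax squared error for a metric of Hölder smoothness $\beta\ge2$ is of exact order $N^{-2\beta/(2\beta+d+2)}$, which is $N^{-6/(d+8)}$ under their assumptions. The same rate holds for continuous, binary, and comparative responses. We also obtain the exact rates for the derivatives of the metric and the Christoffel symbols, both pointwise and uniformly. The estimator is always positive definite, does not require the design density, and needs only two moments of the noise. It localizes just one endpoint of each pair, and we show that every method confining all endpoints to a shrinking neighborhood is suboptimal.

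## 1 Introduction

Similarity measures such as travel times and perceptual comparisons carry information about the geometry of a data space, and a Riemannian metric is a natural summary of that geometry [6]. Statistical guarantees are available in several settings. When the points are latent, one can recover their distances, or the manifold up to isometry, from noisy distances and random graphs [4, 5, 8]. Intrinsic distances can also be estimated from an embedded point cloud [1, 18], and smooth distance functions can be learned from exact triplet queries [10]. In travel time tomography, a conformal factor is estimated from noisy boundary distances [17].

We study the setting of Qiu and Dai [15], where the coordinates are observed and the target is the metric tensor $G$ itself. They regress noisy squared distances on quadratic forms, using the pairs whose two endpoints lie within a bandwidth $h$ of a target $p$. Their main result [15, Proposition 4.1] gives, for continuous responses,
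$$
\text{bias}=O_p(h^2),\qquad \text{variance}=O_p(N^{-1}h^{-2d-4}). \tag{1.1}
$$
The best bandwidth yields a squared error of order $N^{-2/(d+4)}$. We know of no faster rate and no lower bound for this model. Their binary and comparative models, and their estimator of the Christoffel symbols, come without rates.

A count suggests room for improvement. Only a fraction $h^{2d}$ of the pairs have both endpoints near $p$, and their squared distances are of order $h^2$. A fraction $h^d$ have one endpoint near $p$, and moving that endpoint by $h$ changes the squared distance by an amount of order $h$. The difficulty is that a long distance depends nonlinearly on the metric along an unknown geodesic.

Our method for using these pairs draws on several known ideas. Reading a local speed from travel time gradients over many sources is eikonal tomography [11]. We linearize the eikonal equation as in policy iteration [14], which was applied to inverse problems in [16]. Derivatives are moved off the noisy responses by integration by parts, as in average derivative estimation [7] and score matching [9]. We also use local polynomials [3], sample splitting with a moment equation that is insensitive to a pilot estimate [2], and medians over blocks [13]. The step that makes these work together is a stability estimate for geodesics (Proposition 3.1). It shows that refitting contracts the error from an arbitrary pilot, in every dimension, for metrics with only Lipschitz first derivatives.

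The paper makes three contributions. First, for pairs in a window of radius $r\ge h$, we obtain the mean squared error bound $h^{2\beta}+N^{-1}h^{-d-2}r^{-d-2}$. The choice $r=h$ gives the variance order in (1.1), but $r$ may now stay fixed at no cost in bias. Second, the analysis covers all three response types of [15], the derivatives of the metric, and the uniform loss. Third, we prove matching lower bounds with no logarithmic gap.

## 2 Geometric Background

Let $(\mathcal M,G)$ be a connected Riemannian manifold of dimension $d\ge1$ with geodesic distance $dist$. We work in a chart centered at the target $p=0$ and identify points with their coordinates. After a dilation, the chart contains the closed unit ball $B\subset\mathbb R^d$.

We write $|\cdot|$ for the Euclidean norm of any array, $\nabla^kG$ for the array of $k$-th partial derivatives, and $\|\cdot\|$ for the norm of $L^{2d}(B)$. Repeated indices are summed. For a symmetric matrix $A$, put $A[v,w]=A_{ij}v^iw^j$ and $A[v]=A[v,v]$.

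For a metric $A$ on $\mathbb R^d$, the squared distance is the least energy of a connecting curve:
$$
F_A(x,y)=\min_{\gamma(0)=x,\ \gamma(1)=y}\int_0^1A(\gamma)[\dot\gamma]\,dt. \tag{2.1}
$$
Minimizers solve the geodesic equation $\ddot\gamma=-\Gamma_A(\gamma)[\dot\gamma]$, with Christoffel symbols
$$
(\Gamma_A)^k_{ij}=\tfrac12A^{kl}(\partial_iA_{jl}+\partial_jA_{il}-\partial_lA_{ij}). \tag{2.2}
$$
When the minimizer is unique we denote it by $\gamma^A_{x,y}$ and set $v_A(x,y)=-\dot\gamma^A_{x,y}(0)$. For a constant metric, $v_A(x,y)=x-y$.

Fix $L>1$. Pilot metrics will belong to the convex set $\mathcal K_\kappa$ of symmetric $C^1$ matrix fields on $\mathbb R^d$ satisfying
$$
L^{-1}I\preceq A\preceq LI,\qquad |\nabla A|\le\kappa,\qquad \operatorname{Lip}(\nabla A)\le\kappa .
$$
Taking $\kappa$ small places no restriction on $G$, because the magnified field $x\mapsto G(rx)$ has derivatives of order $r$.

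## 3 Local Regression with Distant Endpoints

### 3.1 Probabilistic Model for Similarity Measurements

We observe independent copies $(Y_u,X_u)$, $u=1,\dots,N$, of $(Y,X)$. Here $X=(X_0,X_1)$ for pairs and $X=(X_0,X_1,X_2)$ for triplets. Set $\iota=0$ for pairs and $\iota=1$ for triplets. For $X\in B^{2+\iota}$, assume
$$
\mathbb E(Y\mid X)=\mu\big(b+dist(X_0,X_1)^2-\iota\,dist(X_0,X_2)^2\big), \tag{3.1}
$$
where $\mu$ is a known inverse link and $b$ is an unknown constant.

*Example* 3.1. The three scenarios of [15] are cases of (3.1).

1. Noisy squared distance: $\iota=0$, $b=0$, and $\mu$ is the identity.
2. Binary dissimilarity: $\iota=0$, $Y\in\{0,1\}$, $\mu$ is logistic, and $b$ is the intercept at the target.
3. Relative comparison: $\iota=1$, $Y\in\{0,1\}$, $\mu$ is logistic, and $b=0$. The labels of $X_1$ and $X_2$ are exchanged relative to [15].

### 3.2 Linearization of Squared Distances

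The following identity takes the place of a Taylor expansion near the diagonal. Think of $A_*$ as the magnified true metric and $A$ as a pilot.

**Proposition 3.1** (linearization along pilot geodesics)**.** There are $\kappa_0,C>0$, depending only on $d$ and $L$, with the following property. Let $\kappa\le\kappa_0$ and $A,A_*\in\mathcal K_\kappa$. Then $v=v_A$ and $v_*=v_{A_*}$ are well defined and Lipschitz on $B\times B$, and
$$
v\cdot\nabla_xF_{A_*}-F_{A_*}=A_*(x)[v]-A_*(x)[v-v_*], \tag{3.2}
$$
$$
\sup_{x\in B}\int_B|v-v_*|^2(x,y)\,dy\le C\kappa\,\|A-A_*\|. \tag{3.3}
$$

*Proof.* See Section S2. $\square$

The left side of (3.2) is linear in the squared distance. The leading term on the right is linear in the metric at the single point $x$, however distant $y$ is. By (3.3), the remainder averages to a small multiple of the pilot error.

### 3.3 The Estimator

The tuning parameters are radii $0<h\le r$, a degree $\ell$, and constants $\Lambda\ge1$ and $\tau\in(0,1/2]$. Put $s=h/r$ and
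$$
x_u=X_{u1}/r,\qquad y_u=X_{u0}/r,\qquad w_u=X_{u2}/r .
$$
An observation is *retained* if $|x_u|\le1$, $|y_u|\le1/2$ and, for triplets, $|w_u-y_u|\le\tau$.

Given a preliminary intercept $b_0\in[-L,L]$, a *pilot* is a pair $(A,a)\in\mathcal K_{\Lambda r}\times[-\Lambda,\Lambda]$. Its linear predictors and working residuals are
$$
\eta_u=b_0+r^2\{a+F_A(x_u,y_u)-\iota F_A(y_u,w_u)\},\qquad Z_u=\frac{Y_u-\mu(\eta_u)}{r^2\mu'(\eta_u)} .
$$

**Fit at one center.** For $z\in B$, let $t_z(x)=z+(x-z)/s$. The set $\{|t_z|\le1\}$ is the ball $B_z=(1-s)z+sB$, which lies in $B$.

Let $\theta=(P,\alpha)$ consist of a scalar $\alpha$ and a polynomial $P$ of degree at most $\ell$ with symmetric matrix values. We identify $\theta$ with its vector of free coefficients. With $v=v_A(x,y)$, define vectors $\Psi$ and $\Phi$ by
$$
\Psi(x,y)^T\theta=P(t_z(x))[v]-\alpha,\qquad \Phi=(1-|t_z(x)|^2)_+\Psi .
$$
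Sum over the retained observations of a block of data, evaluating all functions at $(x_u,y_u)$:
$$
\mathbf M=\sum_u\Phi\Psi^T,\qquad \mathbf T=\sum_u\Big\{(F_A-a-Z_u)\Phi-Z_u\,\partial_{x^i}(v^i\Phi)\Big\}. \tag{3.4}
$$
The derivative exists almost everywhere, since $v^i\Phi$ is Lipschitz. Let $\hat\theta_z$ be the minimizer of $|\mathbf T-\mathbf M\theta|$ over $|\theta|\le\Lambda$ that has the least norm.

**Fit of the field.** Let $\mathcal Z$ be a maximal $s$-separated subset of $B$ containing $0$. It has at most $(3/s)^d$ points. Let $z(x)$ be the point of $\mathcal Z$ nearest to $x$, with ties broken in a fixed order.

For odd $m$, divide a batch of data into $m$ equal blocks, discarding any remainder. Let $\tilde\theta_z=(\tilde P_z,\tilde\alpha_z)$ be the coordinatewise median of the $m$ block estimates, and put
$$
\tilde A(x)=\tilde P_{z(x)}\big(t_{z(x)}(x)\big),\qquad x\in B .
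$$
Derivatives of $\tilde A$ mean derivatives of the corresponding polynomial piece.

**Iteration.** All batches below are disjoint.

1. Average the retained responses among $\lfloor N/4\rfloor$ observations, clip the average to $[\mu(-L),\mu(L)]$, and apply $\mu^{-1}$ to obtain $b_0$. If none is retained, set $b_0=0$.
2. Start from the pilot $(I,0)$. Let $J$ be the largest integer with $2^{-J-1}N\ge2d+1$. For $j=J,J-1,\dots,1$, fit the field on $\lfloor2^{-j-1}N\rfloor$ observations with $2d+1$ blocks. The next pilot has $a=\tilde\alpha_0$ and a metric $A$ minimizing $\|A-\tilde A\|$ over $\mathcal K_{\Lambda r}$ to within $1/N$. For measurability, take the first such $A$ in a fixed dense sequence.
3. With the last pilot, fit the field on $\lfloor N/4\rfloor$ observations with $m$ blocks. For $x\in B$, obtain $\hat G^{(0)}(rx)$ by clipping the eigenvalues of $\tilde A(x)$ to $[L^{-1},L]$. Set $\hat G^{(k)}(rx)=r^{-k}\nabla^k\tilde A(x)$ for $1\le k\le\ell$. Substituting $\hat G^{(0)}$ and $\hat G^{(1)}$ in (2.2) gives $\hat\Gamma$.

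## 4 Risk and Optimality of the Estimated Metric Tensor

Fix $\beta\ge2$ and let $\ell=\lceil\beta\rceil-1$. We use four local conditions.

(B1) On $B^{2+\iota}$, the law of $X$ has an $L$-Lipschitz density $f$ with $L^{-1}\le f\le L$.

(B2) On $B$, we have $L^{-1}I\preceq G\preceq LI$, $|\nabla^kG|\le L$ for $1\le k\le\ell$, and $|\nabla^\ell G(x)-\nabla^\ell G(y)|\le L|x-y|^{\beta-\ell}$.

(B3) $\mu\in C^2(\mathbb R)$, $\mu'>0$, and $|b|\le L$.

(B4) $\operatorname{var}(Y\mid X)\le L$ for $X\in B^{2+\iota}$.

Qiu and Dai assume a positive $C^1$ design density, bounded conditional variance, and $G,\Gamma_G\in C^2$. Since $\partial_kG_{ij}=G_{il}\Gamma^l_{jk}+G_{jl}\Gamma^l_{ik}$, their metric is $C^3$. After a dilation, their conditions therefore imply (B1)–(B4) with $\beta=3$ and some $L$.

**Proposition 4.1** (risk bound)**.** There are $\Lambda,r_0,C>0$, depending only on $(d,\beta,L,\mu)$, such that the following holds under (B1)–(B4). Let $\tau=r_0$, $0<h\le r\le r_0$, $N\ge8d+4$, $0\le k\le\ell$, and
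$$
V=N^{-1}h^{-d-2}r^{-(1+\iota)d-2}.
$$
If $m=1$, then
$$
\sup_{x\in rB}\mathbb E\,|\hat G^{(k)}(x)-\nabla^kG(x)|^2\le Ch^{-2k}(h^{2\beta}+V). \tag{4.1}
$$
If $m$ is odd and $d\log_2(3r/h)\le m\le N/4$, then
$$
\mathbb E\sup_{x\in rB}|\hat G^{(k)}(x)-\nabla^kG(x)|^2\le Ch^{-2k}(h^{2\beta}+mV). \tag{4.2}
$$
The bounds for $k=1$ also hold for $\hat\Gamma-\Gamma_G$.

*Proof.* See Section S3. $\square$

For lower bounds we use a *standard submodel*. It has $\mathcal M=\mathbb R^d$, $b=0$, and a known design density that satisfies (B1) and is supported in $B^{2+\iota}$. The responses follow one of the cases of Example 3.1, with $N(0,1)$ errors in the first case. The only unknown is $G$, subject to (B2).

**Proposition 4.2** (minimax rates)**.** Let $0\le k\le\ell$. For all large $N$, suitable choices of $(h,r,m)$ give, uniformly under (B1)–(B4),
$$
\mathbb E\,|\hat G^{(k)}(p)-\nabla^kG(p)|^2\le C\,N^{-\frac{2(\beta-k)}{2\beta+d+2}}, \tag{4.3}
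$$
$$
\mathbb E\sup_{r_0B}|\hat G^{(k)}-\nabla^kG|^2\le C\Big(\frac{\log N}{N}\Big)^{\frac{2(\beta-k)}{2\beta+d+2}}, \tag{4.4}
$$
respectively. In every standard submodel and for both losses, the maximal risk of any estimator is at least a positive constant times the stated bound. The same assertions hold for the Christoffel symbols with $k=1$.

*Proof.* See Section S4. $\square$

Under the assumptions of [15], the squared error thus improves from $N^{-2/(d+4)}$ to $N^{-6/(d+8)}$. On a surface, this is $N^{-3/5}$ in place of $N^{-1/3}$. The Christoffel symbols are estimated with squared error $N^{-4/(d+8)}$.

Raising the polynomial degree in [15] cannot produce these rates. Call an estimator *$r$-local* if it uses $Y_u$ only when all points of $X_u$ lie in $rB$.

**Proposition 4.3** (cost of a small window)**.** Let $0\le k\le\ell$, $0<r\le1$, and $N_r=Nr^{(1+\iota)d+2}$. Suppose $N_r^{-1/(2\beta+d+2)}\le r$. In every standard submodel, any $r$-local estimator of $\nabla^kG(p)$ has maximal mean squared error at least
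$$
c\,N_r^{-\frac{2(\beta-k)}{2\beta+d+2}},
$$
where $c>0$ depends only on $(d,\beta,L)$. The same holds for $\Gamma_G(p)$ with $k=1$.

*Proof.* See Section S4. $\square$

Our estimator is $r$-local, so (4.1) attains this bound for every such $r\le r_0$. If $r_N\to0$, applying the proposition with $r=\max(r_N,1/\log N)$ shows that no sequence of $r_N$-local estimators attains (4.3).

## 5 Discussion

The squared distance is a function of $2d$ variables, and the variance in (1.1) is that of estimating its second derivatives. The eikonal equation reduces the problem to first derivatives in $d$ variables, with the second endpoint averaged out. This accounts for the change from $2d+4$ to $d+2$.

The metrics in our lower bounds are all flat. Even when the geometry is known up to isometry, finding its expression in the observed coordinates is as hard, in rate, as the full problem. Section S1 lists what remains open.

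## References

[1] E. Aamari, C. Berenfeld, and C. Levrard. Optimal reach estimation and metric learning. arXiv:2207.06074, 2022.

[2] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21, 2018.

[3] J. Fan and I. Gijbels. *Local Polynomial Modelling and Its Applications*. Chapman & Hall, 1996.

[4] C. Fefferman, S. Ivanov, M. Lassas, and H. Narayanan. Reconstruction of a Riemannian manifold from noisy intrinsic distances. arXiv:1905.07182, 2019.

[5] C. Fefferman, J. Marty, and K. Ren. Recovering geodesic distances from noisy observations. arXiv:2511.13025, 2025.

[6] S. Gruffaz and J. Sassen. A review on Riemannian metric learning: closer to you than you imagine. arXiv:2503.05321, 2025.

[7] W. Härdle and T. Stoker. Investigating smooth multiple regression by the method of average derivatives. *Journal of the American Statistical Association*, 84, 1989.

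[8] H. Huang, P. Jiradilok, and E. Mossel. Denoising distances beyond the volumetric barrier. arXiv:2604.00432, 2026.

[9] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6, 2005.

[10] A. Kumar and S. Dasgupta. Learning smooth distance functions via queries. arXiv:2412.01290, 2024.

[11] F.-C. Lin, M. Ritzwoller, and R. Snieder. Eikonal tomography: surface wave tomography by phase front tracking across a regional broad-band seismic array. *Geophysical Journal International*, 177, 2009.

[12] V. Maz'ya and T. Shaposhnikova. On pointwise interpolation inequalities for derivatives. *Mathematica Bohemica*, 124, 1999.

[13] A. Nemirovsky and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[14] M. Puterman and S. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Mathematics of Operations Research*, 4, 1979.

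[15] J. Qiu and X. Dai. Estimating Riemannian metric with noise-contaminated intrinsic distance. *NeurIPS*, 2023.

[16] K. Ren, N. Soedjak, and S. Tong. A policy iteration method for inverse mean field games. arXiv:2409.06184, 2024.

[17] A. Tarikere and H. Zhou. Stability and statistical inversion of travel time tomography. arXiv:2309.12544, 2023.

[18] J. Taupin. Estimation of conformal metrics. arXiv:2602.16466, 2026.

[19] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

# Supplement

## S1 Limitations and Open Problems

The tuning uses $\beta$ and $L$, and we do not treat adaptation to them. The projection in Step 2 is a convex problem, but we give no running time bound or numerical study, and the constants are not optimized. The range $\beta<2$, where even short minimizing geodesics need not be unique, is left open. So are designs without a Lipschitz density and intercepts that vary within the window.

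## S2 Stability of Geodesics

In this section, constants depend only on $d$ and $L$. Let $A,\bar A\in\mathcal K_\kappa$ and $H=A-\bar A$. Proposition 3.1 follows from the next two statements.

**Proposition S2.1** (spread of geodesics)**.** There is $\kappa_0\in(0,1]$ such that, for $\kappa\le\kappa_0$ and $x,y,y'\in B$:

(i) The minimizer $\gamma^A_{x,y}$ is unique and stays in $B$. Moreover, $|\dot\gamma^A_{x,y}|\le L|x-y|$ and $|v_A(x,y)-(x-y)|\le C\kappa$.

(ii) The map $v_A$ is $C$-Lipschitz on $B\times B$, and for $0\le t\le1$,
$$
\tfrac t2|y-y'|\le|\gamma^A_{x,y}(t)-\gamma^A_{x,y'}(t)|\le2t|y-y'| .
$$

(iii) $F_A=A(x)[v_A]$ and $\nabla_xF_A=2A(x)v_A$.

(iv) $|v_A-v_{\bar A}|(x,y)\le C\int_0^1(|\nabla H|+\kappa|H|)(\gamma^A_{x,y}(t))\,dt$.

**Proposition S2.2** (averaging over one endpoint)**.** For $\kappa\le\kappa_0$, $x\in B$, and $0<\delta\le2$,
$$
\int_{B\cap(x+\delta B)}|F_A-F_{\bar A}|(x,y)\,dy\le C\delta^{d+3/2}\|H\|, \tag{S2.1}
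$$
$$
\int_B|v_A-v_{\bar A}|^2(x,y)\,dy\le C\kappa\|H\|. \tag{S2.2}
$$

The argument for (S2.1) parallels the forward estimate for boundary distances in [17].

### S2.1 Proofs

*Proof of Proposition S2.1.* A minimizer $\gamma$ of (2.1) exists in $H^1$ by the direct method. The Euler–Lagrange equation says that $A(\gamma)\dot\gamma$ has the integrable derivative $\frac12\nabla A(\gamma)[\dot\gamma]$. Thus $\dot\gamma$ is continuous, and then $\gamma$ is a $C^2$ solution of the geodesic equation.

The quantity $A(\gamma)[\dot\gamma]$ is therefore constant and equal to $F_A(x,y)$, which is the first formula in (iii). Comparison with the segment gives $F_A\le L|x-y|^2$. Hence $|\dot\gamma|\le L|x-y|$ and $|\gamma|\le1+2L$.

By (2.2), both $|\Gamma_A|$ and $\operatorname{Lip}(\Gamma_A)$ are at most $C\kappa$. For small $\kappa$,
$$
\frac{d^2}{dt^2}|\gamma|^2=2|\dot\gamma|^2+2\gamma\cdot\ddot\gamma\ge2(1-C\kappa)|\dot\gamma|^2\ge0,
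$$
so $\gamma$ stays in $B$. The mean of $\dot\gamma$ is $y-x$, so $|\dot\gamma(0)-(y-x)|\le\int_0^1|\ddot\gamma|\le C\kappa$.

Now let $\bar\gamma$ be a minimizer for $\bar A$ with any endpoints in $B$, and put $\xi=\gamma-\bar\gamma$. Since $|\Gamma_A-\Gamma_{\bar A}|\le C(|\nabla H|+\kappa|H|)$, subtracting the two geodesic equations gives
$$
|\ddot\xi|\le C\kappa(|\xi|+|\dot\xi|)+C(|\nabla H|+\kappa|H|)(\gamma).
$$
Let $\Delta=\sup_t|\dot\xi(t)-\xi(1)+\xi(0)|$. Then $\Delta\le\int_0^1|\ddot\xi|$, and $|\xi|+|\dot\xi|\le C(|\xi(0)|+|\xi(1)|+\Delta)$. For small $\kappa$ the term $C\kappa\Delta$ can be absorbed, leaving
$$
\Delta\le C\kappa(|\xi(0)|+|\xi(1)|)+C\int_0^1(|\nabla H|+\kappa|H|)(\gamma)\,dt. \tag{S2.3}
$$
With $H=0$, this proves uniqueness and the Lipschitz bound for $v_A$. If also $\xi(0)=0$, it gives $|\xi(t)-t\xi(1)|\le C\kappa t|\xi(1)|$, which completes (ii). With equal endpoints and general $H$, it gives (iv).

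For the gradient formula, let $x'\in B$ and use the curve $\gamma(t)+(1-t)(x'-x)$ in (2.1). Expand its energy, using that $\nabla A$ is Lipschitz, and integrate the linear term by parts. This yields
$$
F_A(x',y)\le F_A(x,y)+2A(x)[v_A(x,y),x'-x]+C|x'-x|^2 .
$$
Exchanging $x$ and $x'$ gives the matching lower bound, because $Av_A$ is Lipschitz. $\square$

*Proof of Proposition S2.2.* For $0<t\le1$, the map $y\mapsto\gamma^A_{x,y}(t)$ sends $B$ into $B$ and has a $(2/t)$-Lipschitz inverse on its image. Taking preimages thus multiplies volume by at most $(2/t)^d$. For continuous $\phi\ge0$, it follows that
$$
\|\phi(\gamma^A_{x,\cdot}(t))\|\le(2/t)^{1/2}\|\phi\| .
$$
Hölder's inequality and integration in $t$ give
$$
\int_{B\cap(x+\delta B)}\int_0^1\phi(\gamma^A_{x,y}(t))\,dt\,dy\le C\delta^{d-1/2}\|\phi\|. \tag{S2.4}
$$
Using the minimizer of each metric as a competitor for the other, we get
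$$
|F_A-F_{\bar A}|(x,y)\le L^2|x-y|^2\int_0^1\big\{|H|(\gamma^A_{x,y})+|H|(\gamma^{\bar A}_{x,y})\big\}\,dt .
$$
Together with (S2.4), this proves (S2.1).

Next, Proposition S2.1(iv), Jensen's inequality, and $|H|\le C$ give
$$
|v_A-v_{\bar A}|^2\le C\int_0^1(|\nabla H|^2+\kappa|H|)(\gamma^A_{x,y})\,dt .
$$
By (S2.4) with $\delta=2$, it remains to show that
$$
\big\||\nabla H|^2\big\|\le C\kappa\|H\|. \tag{S2.5}
$$

This is a Gagliardo–Nirenberg inequality, and we include the pointwise argument (cf. [12]). Let $\mathfrak m$ be the Hardy–Littlewood maximal function of $|H|1_B$. Fix $z\in B$ and $0<\delta\le1$. On $B$, the function $y\mapsto H(z+\delta(y-z))$ differs by at most $C\kappa\delta^2$ from an affine function with gradient $\delta\nabla H(z)$. The $L^1(B)$ norm of an affine function controls its gradient, so
$$
\delta|\nabla H(z)|\le C\{\mathfrak m(z)+\kappa\delta^2\}.
$$
If $\mathfrak m(z)\le\kappa$, take $\delta^2=\mathfrak m(z)/\kappa$, or let $\delta\to0$ when $\mathfrak m(z)=0$. Otherwise use $|\nabla H|\le2\kappa$. In all cases $|\nabla H(z)|^2\le C\kappa\,\mathfrak m(z)$. The maximal operator is bounded on $L^{2d}(\mathbb R^d)$, which proves (S2.5). $\square$

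*Proof of Proposition 3.1.* By Proposition S2.1(iii), the left side of (3.2) equals $2A_*[v,v_*]-A_*[v_*]=A_*[v]-A_*[v-v_*]$. The other assertions are Proposition S2.1(i)–(ii) and (S2.2). $\square$

## S3 Risk of the Estimated Metric Tensor

Constants now depend only on $(d,\beta,L,\mu)$. In particular, they do not depend on $\tau$, which is fixed only in the proof of Proposition 4.1. Throughout, $r\le1/(4L+3)$.

**Magnified metric.** Fix a smooth cutoff $0\le\chi_0\le1$ that equals $1$ on $B/2$ and is supported in the interior of $B$. Put $\bar G=\chi_0G+(1-\chi_0)I$ on $\mathbb R^d$, and $A_*(x)=\bar G(rx)$. By (B2), $A_*\in\mathcal K_{C_0r}$ for a constant $C_0$.

Consider two points of $rB$. In both $(\mathcal M,G)$ and $(\mathbb R^d,\bar G)$, the segment between them has length at most $2r\sqrt L$. A connecting curve that leaves $B/2$ has length at least $(1/2-r)/\sqrt L$, which is larger. Hence
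$$
dist(rx,ry)^2=r^2F_{A_*}(x,y),\qquad x,y\in B .
$$
With $a_*=(b-b_0)/r^2$, the true linear predictor of a retained observation is therefore
$$
\eta_*=b_0+r^2\{a_*+F_{A_*}(x,y)-\iota F_{A_*}(y,w)\},
$$
and $|\eta_*-b|\le4Lr^2$.

**Magnified design.** Write $\omega=y$ for pairs and $\omega=(y,w)$ for triplets. The retained region has the form $B\times\Omega$. Let $\nu$ be the uniform probability measure on $\Omega$. Under $\nu$, the point $y$ is uniform on $B/2$, and $w$ given $y$ is uniform on $y+\tau B\subset B$.

On $B\times\Omega$, the law of $(x,\omega)$ is
$$
\rho\,\varphi(x,\omega)\,dx\,\nu(d\omega),\qquad \rho=r^{(2+\iota)d}\operatorname{vol}(\Omega).
$$
Here $\varphi$ is $f$ evaluated at the original points, so $L^{-1}\le\varphi\le L$ and $\varphi$ is $Lr$-Lipschitz. Set
$$
\sigma^2=(\rho\,r^4s^{d+2})^{-1}.
$$
Then $\sigma\ge c$ and $\sigma^2/N=V/\operatorname{vol}(\Omega)$.

**Proposition S3.1** (preliminary intercept)**.** There is a constant $C_1$ such that the event $\mathcal E=\{|a_*|\le C_1\}$ satisfies $\mathbb P(\mathcal E^c)\le C\sigma^2/N$.

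*Proof.* The number of observations retained in Step 1 is binomial with mean at least $cN\rho$. By Chebyshev's inequality, it falls below half its mean with probability at most $C/(N\rho)$.

Otherwise, given the locations, the average response has mean within $Cr^2$ of $\mu(b)$ and variance at most $C/(N\rho)$. It deviates from this mean by more than $r^2$ with probability at most $C/(N\rho r^4)$. Both probabilities are at most $C\sigma^2/N$. Clipping does not increase the error, and $\mu^{-1}$ is Lipschitz on $[\mu(-L),\mu(L)]$. $\square$

Let $P_z^*$ be the Taylor polynomial of degree $\ell$, at $t=z$, of $t\mapsto G(rz+h(t-z))$. Its coefficients are bounded. By (B2), for $x,z\in B$ with $|x-z|\le2s$ and $0\le k\le\ell$,
$$
|(\nabla^kP^*_z)(t_z(x))-h^k(\nabla^kG)(rx)|\le Ch^\beta. \tag{S3.1}
$$
Put $\theta^*_z=(P_z^*,a_*)$. No constant so far depends on $\Lambda$. We now fix $\Lambda\ge\max(1,C_0)$ so that $|\theta_z^*|\le\Lambda$ on $\mathcal E$ for every $z\in B$.

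**Proposition S3.2** (one block)**.** There is a constant $r_1>0$ such that the following holds for $r\le r_1$. Condition on the data of Step 1 and suppose $\mathcal E$ occurs. Fix a pilot $(A,a)$, and let $e=\|A-A_*\|+|a-a_*|$ be its error. For each $z\in B$, a fresh block of $n\ge1$ observations gives
$$
|\hat\theta_z-\theta^*_z|\le C\{h^\beta+(r+\tau)e+\zeta\},
$$
where $\zeta\ge0$ is a function of the block and $\mathbb E\zeta^2\le\sigma^2/n$.

*Proof.* Require $\Lambda r_1\le\kappa_0$. Divide $\mathbf M$ and $\mathbf T$ by $n\rho s^d$, which leaves $\hat\theta_z$ unchanged. Denote their expectations by $\bar{\mathbf M}$ and $\bar{\mathbf T}$.

*The link.* Let $D=F_{A_*}-F_A$ and
$$
U=(\eta_*-\eta)/r^2=a_*-a+D(x,y)-\iota D(y,w).
$$
The predictors $\eta$ and $\eta_*$ lie in a fixed compact interval, and $|U|\le C$. By Proposition S2.1, $|\nabla_x\eta|+|\nabla_x\eta_*|\le Cr^2$.

The conditional mean of the residual is $q=\{\mu(\eta_*)-\mu(\eta)\}/\{r^2\mu'(\eta)\}$, and
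$$
\nabla_xq=\nabla_xU+\frac{\mu'(\eta_*)-\mu'(\eta)}{r^2\mu'(\eta)}\nabla_x\eta_*-q\,\frac{\mu''(\eta)}{\mu'(\eta)}\nabla_x\eta .
$$
Taylor's theorem now gives
$$
|q-U|+|\nabla_xq-\nabla_xU|\le Cr^2|U|. \tag{S3.2}
$$
By (B4), we also have $\mathbb E(Z^2\mid X)\le Cr^{-4}$.

*Bias.* For fixed $\omega$, the functions $q\varphi$ and $v^i\Phi$ are Lipschitz in $x$, and $\Phi$ vanishes on $\partial B_z$. Integration by parts in the expectation of (3.4) gives
$$
\bar{\mathbf T}=s^{-d}\int_{B_z}\!\int\Phi\,\big\{F_A-a-q+v\cdot\nabla_xq+q\,v\cdot\nabla_x\log\varphi\big\}\varphi\,d\nu\,dx. \tag{S3.3}
$$
By (3.2) and the identity $v\cdot\nabla_xF_A=2F_A$,
$$
F_A-a-U+v\cdot\nabla_xU=A_*(x)[v]-a_*-A_*(x)[v-v_*]+\iota D(y,w).
$$
Combine this with (S3.1), (S3.2), and $|\nabla_x\log\varphi|\le Cr$. The braces in (S3.3) then equal $\Psi^T\theta_z^*+R$, where
$$
|R|\le C\big\{h^\beta+|v-v_*|^2+r|U|+\iota|D(y,w)|\big\}.
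$$
Uniformly in $x\in B$, Proposition S2.2 gives
$$
\int|v-v_*|^2d\nu\le Cre,\qquad \int|D(x,y)|\,d\nu\le Ce,\qquad \iota\int|D(y,w)|\,d\nu\le C\tau^{3/2}e .
$$
The second bound uses (S2.1) with $\delta=2$. The third uses it with center $y$ and $\delta=\tau$. Since $\Phi$ and $\varphi$ are bounded,
$$
|\bar{\mathbf T}-\bar{\mathbf M}\theta_z^*|\le C\{h^\beta+(r+\tau)e\}. \tag{S3.4}
$$

*Invertibility.* Let $S$ be a symmetric matrix. The polynomial $y\mapsto S[x-y]-\alpha$ vanishes on $B/2$ only if $S=0$ and $\alpha=0$. By compactness,
$$
\int(S[x-y]-\alpha)^2d\nu\ge c(|S|^2+\alpha^2)\qquad\text{for all }x\in B .
$$
Proposition S2.1(i) gives $|S[v]-S[x-y]|\le Cr|S|$. For small $r_1$, the inequality therefore persists with $v$ in place of $x-y$ and a smaller $c$. Substituting $t=t_z(x)$, we find
$$
\theta^T\bar{\mathbf M}\theta\ge c\int_B(1-|t|^2)(|P(t)|^2+\alpha^2)\,dt\ge c'|\theta|^2. \tag{S3.5}
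$$

*Variance.* An observation contributes to (3.4) with probability at most $C\rho s^d$. By Proposition S2.1(ii), $|\partial_{x^i}(v^i\Phi)|\le C/s$. Before normalization, each contribution is thus at most $C(1+|Z_u|)/s$. Independence gives
$$
\mathbb E|\mathbf T-\bar{\mathbf T}|^2+\mathbb E|\mathbf M-\bar{\mathbf M}|^2\le\frac{Cn\rho s^d\,s^{-2}r^{-4}}{(n\rho s^d)^2}=\frac{C\sigma^2}{n}. \tag{S3.6}
$$

*Conclusion.* Since $\theta_z^*$ is feasible, $|\mathbf M(\hat\theta_z-\theta_z^*)|\le2|\mathbf T-\mathbf M\theta^*_z|$. Both $\hat\theta_z$ and $\theta_z^*$ have norm at most $\Lambda$, so (S3.5) yields
$$
c'|\hat\theta_z-\theta_z^*|\le2|\bar{\mathbf T}-\bar{\mathbf M}\theta_z^*|+2|\mathbf T-\bar{\mathbf T}|+4\Lambda|\mathbf M-\bar{\mathbf M}| .
$$
Apply (S3.4) and (S3.6), taking for $\zeta$ a small constant multiple of the last two terms. $\square$

*Proof of Proposition 4.1.* Until the last paragraph, condition on the data of Step 1 and suppose $\mathcal E$ occurs.

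*One field fit.* Fix a pilot with error $e$, and use $m$ blocks of size $n$. Let $\zeta_z$ be the median of the $m$ independent variables that Proposition S3.2 supplies at $z$. The error of a median is at most the median of the absolute errors. Applying this to each coordinate gives
$$
|\tilde\theta_z-\theta^*_z|\le C\{h^\beta+(r+\tau)e+\zeta_z\}. \tag{S3.7}
$$
For $x\in B$ we have $|x-z(x)|\le s$ and $|t_{z(x)}(x)|\le2$. By (S3.1),
$$
h^k\big|r^{-k}\nabla^k\tilde A(x)-(\nabla^kG)(rx)\big|\le C\{h^\beta+(r+\tau)e+\zeta_{z(x)}\}. \tag{S3.8}
$$

If $\zeta_z>\lambda\sigma/\sqrt n$, then $(m+1)/2$ of the block variables exceed this level. Markov's inequality and a union bound over subsets of blocks give
$$
\mathbb P(\zeta_z>\lambda\sigma/\sqrt n)\le2^m\lambda^{-m-1}. \tag{S3.9}
$$
We need three moment bounds.

(a) If $m=1$, then $\mathbb E\zeta_z^2\le\sigma^2/n$ by Proposition S3.2.

(b) If $m=2d+1$, integrating (S3.9) gives $\mathbb E\zeta_z^{2d}\le C(\sigma^2/n)^d$. Fubini's theorem and Jensen's inequality then give $\mathbb E\|\zeta_{z(\cdot)}\|^2+\mathbb E\zeta_0^2\le C\sigma^2/n$.

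(c) If $m\ge d\log_2(3/s)$ is odd, then $m\ge3$ and $\mathcal Z$ has at most $2^m$ points. Hence $\mathbb P(\max_z\zeta_z>\lambda\sigma/\sqrt n)\le(4/\lambda)^4$ for $\lambda\ge4$, and $\mathbb E\max_z\zeta_z^2\le C\sigma^2/n$.

*Contraction.* Let $e_j$ be the pilot error after round $j$ of Step 2. The initial error satisfies $e_{J+1}\le C$. Since $A_*\in\mathcal K_{\Lambda r}$, each projected metric obeys
$$
\|A-A_*\|\le2\|\tilde A-A_*\|+1/N .
$$
The blocks of round $j$ have size at least $c2^{-j}N$ and are independent of the incoming pilot. Put $\varepsilon_j=(\mathbb Ee_j^2)^{1/2}$. By (S3.7), (S3.8) with $k=0$, bound (b), and Minkowski's inequality,
$$
\varepsilon_j\le C_2(r+\tau)\varepsilon_{j+1}+C\big(h^\beta+2^{j/2}\sigma/\sqrt N\big).
$$
The tolerance $1/N$ has been absorbed using $\sigma\ge c$.

Now fix
$$
\tau=r_0=\min\{r_1,\ 1/(4L+3),\ 1/(4C_2)\}.
$$
Then $C_2(r+\tau)\le1/2$ and $\sigma^2/N\le CV$. Since $2^{-J}\le C/N$,
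$$
\varepsilon_1\le C2^{-J}+C\sum_{j=1}^J2^{1-j}\big(h^\beta+2^{j/2}\sqrt V\big)\le C(h^\beta+\sqrt V).
$$

*The last fit.* In Step 3 we have $e=e_1$ and $n\ge N/(8m)$. Clipping eigenvalues is the Euclidean projection onto a convex set containing $G(rx)$, so it does not increase the error. On $\mathcal E$, inequality (S3.8) with (a) therefore gives (4.1), and with (c) it gives (4.2).

On $\mathcal E^c$, every coefficient of $\tilde\theta_z$ is still bounded by $\Lambda$, so $\sup_{rB}|\hat G^{(k)}-\nabla^kG|\le Ch^{-k}$. By Proposition S3.1, this event adds at most $Ch^{-2k}V$ to either risk. Finally, (2.2) and the eigenvalue bounds give
$$
|\hat\Gamma-\Gamma_G|\le C\big(|\hat G^{(1)}-\nabla G|+|\hat G^{(0)}-G|\big),
$$
which proves the assertion for the Christoffel symbols. $\square$

## S4 Lower Bounds

We use the usual reduction to testing [19, Chapter 2], with alternatives whose distances are explicit.

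**The alternatives.** Fix $0\le k\le\ell$. Let $\chi$ be smooth, supported in the interior of $B$, and equal to $(t^1)^{k+1}$ near $0$. For $0<h\le1$ and $z\in B$, set
$$
S_z(x)=x+\epsilon h^{\beta+1}\chi\Big(\frac{x-z}{h}\Big)\mathbf e_1,\qquad G_z=(\nabla S_z)^T\nabla S_z,
$$
where $\mathbf e_1$ is the first coordinate vector and $\nabla S_z$ is the Jacobian matrix. For small $\epsilon$, the map $S_z$ is the identity plus a smooth contraction, hence a diffeomorphism of $\mathbb R^d$. The distance induced by $G_z$ is therefore $|S_z(x)-S_z(y)|$.

We have $G_z-I=\epsilon h^\beta W((x-z)/h)$, where
$$
W=\mathbf e_1\nabla\chi^T+\nabla\chi\,\mathbf e_1^T+\epsilon h^\beta\nabla\chi\nabla\chi^T .
$$
Each derivative of $W$ is bounded uniformly in $h,\epsilon\le1$. Since $L>1$, the metric $G_z$ satisfies (B2) for all small $\epsilon$, uniformly in $h$ and $z$.

**Separation.** Near $z$,
$$
(G_z)_{11}=\{1+\epsilon(k+1)h^{\beta-k}(x^1-z^1)^k\}^2 .
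$$
Differentiating $k$ times in $x^1$ gives
$$
|\nabla^k(G_z-I)(z)|\ge2\epsilon h^{\beta-k}. \tag{S4.1}
$$
When $k=1$, we also have $G_z(z)=I$ and $(\Gamma_{G_z})^1_{11}(z)=2\epsilon h^{\beta-1}$. The same separation thus holds for the Christoffel symbols.

**Divergence.** Let $h\le r\le1$. Consider the experiment that reveals all locations, but reveals a response only when all of its points lie in $rB$. For $r=1$ this is the full experiment. Let $\mathbb P_z$ and $\mathbb P_I$ be its laws under $G_z$ and the Euclidean metric.

For points in $rB$, the two linear predictors differ by at most $C\epsilon rh^{\beta+1}$. They agree unless one of the points lies in $z+hB$. The probability that all points lie in $rB$ and one lies in $z+hB$ is at most $Ch^dr^{(1+\iota)d}$.

For both Gaussian and logistic responses, the Kullback–Leibler divergence between predictors $\eta$ and $\eta'$ is at most $(\eta-\eta')^2/2$. Consequently,
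$$
\operatorname{KL}(\mathbb P_z\,\|\,\mathbb P_I)\le C\epsilon^2Nr^{(1+\iota)d+2}h^{2\beta+d+2}. \tag{S4.2}
$$

*Proof of Proposition 4.3.* Take $z=0$ and $h=N_r^{-1/(2\beta+d+2)}\le r$. For a small fixed $\epsilon$, the bound (S4.2) is at most $1/2$. By Pinsker's inequality, the two laws are within $1/2$ in total variation.

By (S4.1), any $r$-local estimator then errs by at least $\epsilon h^{\beta-k}$ with probability at least $1/4$ under one of the two metrics. Its maximal risk is at least $\epsilon^2h^{2(\beta-k)}/4$. $\square$

*Proof of Proposition 4.2.* For the upper bounds, take $r=r_0$ in Proposition 4.1. The choice $h=N^{-1/(2\beta+d+2)}$ with $m=1$ gives (4.3). For (4.4), take $h=(\log N/N)^{1/(2\beta+d+2)}$ and the least admissible $m$, which is $O(\log N)$.

The pointwise lower bound is Proposition 4.3 with $r=1$.

For the uniform lower bound, take $r=1$ and $h=(\log N/N)^{1/(2\beta+d+2)}$. Choose $Q\ge ch^{-d}$ centers in $r_0B$ at mutual distances at least $2h$. Each $G_z$ equals $I$ near every other center. By (S4.1), the $Q$ targets are therefore at least $2\epsilon h^{\beta-k}$ apart in the supremum norm on $r_0B$.

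By Fano's inequality and (S4.2), every rule for identifying the center has average error probability at least
$$
1-\frac{\max_z\operatorname{KL}(\mathbb P_z\,\|\,\mathbb P_I)+\log2}{\log Q}\ \ge\ 1-\frac{C\epsilon^2\log N+\log2}{\log Q}.
$$
Since $\log Q\ge c\log N$ for large $N$, this is at least $1/2$ for small fixed $\epsilon$ and large $N$. Apply it to the rule that selects the target nearest to a given estimator. The maximal risk of that estimator is then at least $\epsilon^2h^{2(\beta-k)}/2$, as claimed. $\square$
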